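\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HTV}{\mathrm{HTV}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\hex}{\mathrm{hex}}

\title{Hessian Total Variation Has No Piecewise-Linear Representer Theorem Beyond One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, regression with second-order total-variation regularization always has a continuous and piecewise-linear (CPWL) solution, with or without a Lipschitz constraint. The Hessian--Schatten total variation was proposed as the multivariate counterpart of this regularizer. We prove that it has the opposite property. On $\R^d$ with $d\geq2$, a solution is \emph{never} CPWL unless it is affine. This holds for every data set, loss, regularization weight, and Lipschitz bound, and for every rotation-invariant norm of the Hessian. It also holds for the usual data terms of inverse problems. The reason is a rigidity theorem, valid on all convex domains: a CPWL solution is a difference of two convex functions whose creases meet at right angles. On bounded planar domains, we deduce that noisy random samples admit no CPWL solution, with probability tending to one. Finally, we show that rotation invariance is the obstruction in the plane. A three-directional regularizer, which is within a factor $5/3$ of the isotropic one, has CPWL solutions for all samples on a lattice, and they are computed exactly by a finite-dimensional program.
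\end{abstract}

{\bf Keywords:} Representer theorems, Hessian--Schatten total variation, Lipschitz constraint, continuous and piecewise-linear functions, rigidity.

\section{Introduction}
A variational approach to regression selects a mapping $f:\R^d\to\R$ from samples $(\x_m,y_m)$, $m=1,\ldots,M$, by minimizing
\begin{equation}\label{eq:general}
\sum_{m=1}^M E\big(f(\x_m),y_m\big)+\lambda\,\mathcal R(f)
\end{equation}
over a function space, where $E$ is a loss and $\mathcal R$ is a regularizer. A representer theorem asserts that some minimizer belongs to a prescribed parametric family, so that nothing is lost by optimizing over this family. Continuous and piecewise-linear (CPWL) functions are a family of special interest. They are easy to interpret, and they are the functions computed by neural networks with rectified linear units (ReLU).

\subsection{Univariate Regression}
For $d=1$, the second-order total variation $\|\D^2f\|_{\mathcal M}$ yields CPWL solutions \cite{FJ,UFW}, and a sparsest one can be computed efficiently \cite{DDUF}. Aziznejad, Debarre, and Unser \cite{ADU} proved that both facts persist under an upper bound on the Lipschitz constant. A single convex problem thus produces models that are both stable and simple. The natural next question is whether this theory extends to several variables.

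\subsection{Multivariate Regression}
The candidate for such an extension is the Hessian--Schatten total variation (HTV), which integrates a Schatten norm of the Hessian. It originates in imaging \cite{LWU} and was extended to nonsmooth functions by Aziznejad, Campos, and Unser \cite{ACU}. It is local, invariant under rigid motions, and explicit on CPWL functions. The learning schemes of \cite{CAU,PGU} minimize it over CPWL functions on a mesh.

General principles describe solutions of \eqref{eq:general} through the extreme points of the unit ball of $\mathcal R$ \cite{Boyer,BC}. With this motivation, Ambrosio, Aziznejad, Brena, and Unser \cite{AABU} characterized the CPWL extreme points of the HTV ball and proved that CPWL functions are dense in energy in the plane. Ambrosio, Brena, and Conti \cite{ABC} extended the density to all dimensions, obtained existence results for point data in the plane, and showed that not all extreme points are CPWL.

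These works are the closest to ours, but they do not decide whether \eqref{eq:general} has CPWL solutions, because point samples select only some of the extreme points. For comparison, the unit ball of the Lipschitz seminorm has extreme points that are not CPWL, such as the Euclidean norm. Every finite data set nevertheless has a CPWL interpolant with the optimal Lipschitz constant \cite{NGBU}.

\subsection{Our Contributions}
We settle the question for every $d\geq2$ and every rotation-invariant norm of the Hessian.
\begin{enumerate}
\item On $\R^d$, the only CPWL solutions are affine, whatever the data and the Lipschitz bound (Theorem~\ref{thm:never}). The representer theorem therefore fails in every instance that has no affine solution.
\item On any convex domain, the convex creases of a CPWL solution are those of a convex function, and likewise for the concave creases (Theorem~\ref{thm:rigid}). On bounded domains, this excludes CPWL solutions for densely sampled localized signals and, in the plane, for noisy random samples (Theorem~\ref{thm:bounded}).
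\item In the plane, a local regularizer with hexagonal symmetry does have a CPWL representer theorem for lattice samples, including under a Lipschitz constraint (Theorem~\ref{thm:hex}).
\end{enumerate}

The first step of the proof shows that creases of opposite signs cannot meet at an acute angle. This principle has classical antecedents in structural mechanics. In Michell's optimal trusses, tension and compression bars are orthogonal \cite{Michell,BGS}. In the yield-line theory of plates, whose dissipation is the planar HTV, corner fans improve on mechanisms made of a few straight lines \cite{Johansen,Fox}. Orthogonality is classically read off a regular dual field. We use instead an explicit CPWL competitor. It requires no dual field, applies even when a sample sits at the vertex, does not increase the Lipschitz constant, and extends to all dimensions.

\subsection{Connection to Neural Networks}
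For $d=1$, the Lipschitz-constrained problem is solved by a finite two-layer ReLU network \cite{ADU}. Theorem~\ref{thm:never} implies that, for $d\geq2$, no ReLU network of any width or depth solves it on $\R^d$, unless the network computes an affine function. Finite networks are optimal for the Radon-domain total variation \cite{OWSS,PN}, which is rotation-invariant but is not the integral of a norm of the Hessian. For planar lattice data, any two of the following three properties are thus compatible: being the integral of a norm of the Hessian, rotation invariance, and a CPWL representer theorem. The three together are not.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:iso} states the results for isotropic regularizers, and Section~\ref{sec:hex} treats the hexagonal one. Section~\ref{sec:examples} discusses sharpness and computes the cost of sparsity in an example. The longer proofs are in the Appendix.

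\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $d\geq2$ and $\Omega\subseteq\R^d$ is nonempty, open, and convex. We write $|\cdot|$ for the Euclidean norm, $B(\x,r)$ for an open ball, $\Hd$ for the surface measure, and $a_+=\max(a,0)$. Since $\Omega$ is convex, the Lipschitz constant of $f$ is $L(f)=\operatorname{ess\,sup}|\nabla f|$.

\subsection{Hessian Total Variation}
Let $\BV(\Omega)$ be the space of continuous functions whose distributional Hessian $\D^2f$ is a finite measure. Given a norm $N$ on symmetric matrices with dual norm $N^*$, we set, for every open $U\subseteq\Omega$,
\begin{equation}\label{eq:RN}
\mathcal R_N(f;U)=\int_U N(\D^2f)=\sup_{\Phi}\int f\operatorname{div}\operatorname{div}\Phi\dd\x .
\end{equation}
The supremum is over smooth symmetric-matrix fields with compact support in $U$ and $N^*(\Phi)\leq1$. It shows that $\mathcal R_N$ is lower semicontinuous under locally uniform convergence. We omit $U$ when $U=\Omega$. For the nuclear (Schatten-1) norm, we write $\HTV(f;U)$.

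We call $N$ \emph{isotropic} if $N(QHQ^T)=N(H)$ for all rotations $Q$, and we then normalize it so that $N(nn^T)=1$ for unit vectors $n$. All Schatten norms are isotropic. The spectral theorem and the triangle inequality give $\mathcal R_N\leq\HTV$ for every isotropic $N$.

\subsection{CPWL Functions}
A continuous function $f$ on $\Omega$ is CPWL if every compact convex polytope in $\Omega$ has a finite polyhedral subdivision on whose cells $f$ is affine. Infinitely many pieces are thus allowed, provided that they are locally finite. When a $(d-1)$-dimensional face $F$ is crossed along its unit normal $n_F$, the gradient jumps by $c_Fn_F$. The number $c_F$ does not depend on the orientation of $n_F$, and
\begin{equation}\label{eq:crease}
\D^2f=\sum_F c_F\,n_Fn_F^T\,\Hd|_F,\qquad
\HTV(f;U)=\sum_F|c_F|\,\Hd(F\cap U).
\end{equation}
In particular, $\mathcal R_N(f)=\HTV(f)$ for every isotropic $N$.

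We call $F$ a \emph{convex crease} if $c_F>0$ and a \emph{concave crease} if $c_F<0$. The $(d-2)$-dimensional faces are the \emph{junctions}; for $d=2$, they are the vertices. Near a point $\x_0$ in the relative interior of a junction, there are orthonormal coordinates $(z,\zeta)\in\R^2\times\R^{d-2}$ centered at $\x_0$ in which
\begin{equation}\label{eq:local}
f=f(\x_0)+u(z)+q\cdot\zeta,
\end{equation}
where $u$ is a positively homogeneous CPWL function on $\R^2$. Each crease $F$ at the junction corresponds to a ray of the $z$-plane, with unit direction $e_F$. The angle between two such creases is the angle between their rays. The jumps of $\nabla u$ sum to zero around the origin, which gives
\begin{equation}\label{eq:balance}
\sum_F c_F\,e_F=0 .
\end{equation}

\subsection{Convex Functions}
For a convex function $g$, we have $\HTV(g;U)=\Delta g(U)$. We shall use the following standard estimate.

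\begin{lemma}\label{lem:convex}
If $g$ is convex on $B(\x,r)$, then the values of $\nabla g$ on $B(\x,r/2)$ form a set of diameter at most $C_d\,r^{1-d}\Delta g(B(\x,r))$, where $C_d$ depends only on $d$.
\end{lemma}
\begin{proof}
By scaling and mollification, let $\x=0$, $r=1$, and $g$ be smooth. After subtraction of the tangent plane at the origin, $g\geq0=g(0)$. The mean $\mu(\rho)$ of $g$ on the sphere of radius $\rho$ is convex and vanishes at $0$. Hence
$\mu(\rho)\leq\rho\mu'(\rho)=\rho^{2-d}\Delta g(B(0,\rho))/\Hd(\mathbb S^{d-1})$.
As $g$ is nonnegative and subharmonic, the Poisson integral bounds it on $B(0,3/4)$ by a constant times $\mu(9/10)$. By convexity, $|\nabla g|\leq4\sup_{B(0,3/4)}g$ on $B(0,1/2)$.
\end{proof}

\section{Isotropic Formulations for Supervised Learning}\label{sec:iso}
Let $N$ be isotropic, $\lambda>0$, and $\bar L\in(0,+\infty]$. The multivariate version of the constrained formulation of \cite{ADU} is
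\begin{equation}\label{eq:P}
\min_{f\in\BV(\Omega)}\big(\mathcal E(f)+\lambda\,\mathcal R_N(f)\big)
\quad\text{s.t.}\quad L(f)\leq\bar L .
\end{equation}
The choice $\bar L=+\infty$ removes the constraint. A \emph{solution} is a minimizer with finite cost. We assume that the data term $\mathcal E$ is admissible in the following sense.

\begin{definition}\label{def:adm}
A data term is admissible if
\[
\mathcal E(f)=\mathcal E_1\big(f(\x_1),\ldots,f(\x_M)\big)+\mathcal E_2(f),
\]
where $\mathcal E_1:\R^M\to\R\cup\{+\infty\}$ is arbitrary and $\mathcal E_2$ has the following property. For every $f$ with $\mathcal E_2(f)<+\infty$ and every compact $A\subset\Omega$, there are a finite measure $\nu$ and a constant $\kappa$ such that
\begin{equation}\label{eq:adm}
\mathcal E_2(f+\varphi)\leq\mathcal E_2(f)+\int|\varphi|\dd\nu+\kappa\|\nabla\varphi\|_{L_1}
\end{equation}
for all CPWL $\varphi$ supported in $A$ with $|\varphi|\leq1$.
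\end{definition}

The term $\mathcal E_1$ covers every loss on point samples, including exact interpolation. The term $\mathcal E_2$ covers locally Lipschitz losses of finitely many measurements $\int f\dd\nu_m$, such as blurred, Fourier, or tomographic data. It also covers the denoising terms $\|f-y\|_{L_p}^p$ for $1\leq p<\infty$ and an additional first-order total variation.

\subsection{Rigidity of CPWL Solutions}
Our basic tool is a local modification that saves an amount of order $\varepsilon$ and is almost invisible to the data.

\begin{proposition}\label{prop:surgery}
Let $f\in\BV(\Omega)$ be CPWL, and suppose that a convex crease and a concave crease make an angle smaller than $\pi/2$ at some junction. Then, for all small $\varepsilon>0$, there is a CPWL function $f_\varepsilon$ such that
\begin{gather*}
\HTV(f_\varepsilon)\leq\HTV(f)-\gamma\varepsilon,\qquad L(f_\varepsilon)\leq L(f),\\
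|f_\varepsilon-f|\leq C\varepsilon\,\mathbf 1_{A_\varepsilon},\qquad
\|\nabla f_\varepsilon-\nabla f\|_{L_1}\leq C\varepsilon^2 .
\end{gather*}
Here, $\gamma,C>0$ do not depend on $\varepsilon$. The Borel sets $A_\varepsilon$ lie in a fixed compact subset of $\Omega$ and decrease to the empty set as $\varepsilon\downarrow0$.
\end{proposition}

The construction is in Appendix~\ref{app:surgery}. Together with \eqref{eq:balance}, it forces the convex creases to balance among themselves at each junction. This has global consequences.

\begin{theorem}\label{thm:rigid}
Every CPWL solution $f$ of \eqref{eq:P} has the following properties.
\begin{enumerate}
\item\label{it:orth} At each junction, every convex crease is perpendicular to every concave crease.
\item\label{it:dc} There are convex CPWL functions $g$ and $h$ on $\Omega$ such that $f=g-h$ and
\begin{equation}\label{eq:dc}
\HTV(f;U)=\Delta g(U)+\Delta h(U)\quad\text{for all open }U\subseteq\Omega .
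\end{equation}
\item\label{it:osc} If $B(\x,r)\subseteq\Omega$, then the values of $\nabla f$ on $B(\x,r/2)$ form a set of diameter at most $C_d\,r^{1-d}\,\HTV(f;B(\x,r))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. Item~\ref{it:osc} says that a CPWL solution cannot have a localized feature: a change of slope near $\x$ costs an amount proportional to $r^{d-1}$ in every ball $B(\x,r)\subseteq\Omega$. For $d=1$, this cost does not grow with $r$, which explains why the univariate case is different.

\subsection{Learning on the Whole Space}
We can now state our main result. We say that $f$ has \emph{at most $K$ affine pieces} if its graph is contained in the union of the graphs of $K$ affine functions.

\begin{theorem}\label{thm:never}
Let $\Omega=\R^d$ with $d\geq2$.
\begin{enumerate}
\item\label{it:never} For every isotropic $N$, admissible $\mathcal E$, $\lambda>0$, and $\bar L\in(0,+\infty]$, each CPWL solution of \eqref{eq:P} is affine.
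\item\label{it:gap} Let $\bar L<+\infty$ and $\mathcal E(f)=\sum_{m=1}^M E(f(\x_m),y_m)$, where $M\geq1$ and each $E(\cdot,y_m):\R\to[0,+\infty]$ is lower semicontinuous and coercive. If the infimum in \eqref{eq:P} is finite, then it is attained. If no affine function attains it, then, for every $K$, the infimum over feasible functions with at most $K$ affine pieces is strictly larger.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:never}. For example, if the samples do not lie on the graph of an affine function, then no interpolant of least HTV is CPWL. Item~\ref{it:gap} adds that, under a Lipschitz constraint, the number of pieces diverges along every minimizing sequence of CPWL interpolants.

\subsection{Learning on a Bounded Domain}
On a bounded domain, creases can reach the boundary at finite cost, so that Theorem~\ref{thm:rigid} leaves room for nonaffine CPWL solutions. They are nevertheless absent in two standard sampling regimes.

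\begin{theorem}\label{thm:bounded}
Let $\Omega$ be bounded and $N$ be isotropic.
\begin{enumerate}
\item\label{it:noise} Let $d=2$ and $\bar L=+\infty$. Let the $\x_m$ be independent and uniform in $\Omega$, and let $y_m=f_0(\x_m)+\sigma\xi_m$. Here, $f_0$ is bounded and measurable, $\sigma>0$, and the $\xi_m$ are standard Gaussian variables, independent of each other and of the locations. Let $\mathcal E$ be either the interpolation constraint or the loss $\frac12\sum_m(f(\x_m)-y_m)^2$, and fix $\lambda>0$. Then, with probability tending to $1$ as $M\to\infty$, Problem~\eqref{eq:P} has no CPWL solution.
\item\label{it:dense} Let $d\geq2$ and let $f_0\in\BV(\Omega)$ satisfy $L(f_0)\leq\bar L<+\infty$. Let $\mathcal E$ impose interpolation of $f_0$ at the first $M$ terms of a dense sequence in $\Omega$. If \eqref{eq:P} has a CPWL solution for infinitely many $M$, then $f_0$ is a difference of convex functions for which \eqref{eq:dc} holds. This is impossible if $f_0$ is nonzero and has compact support in $\Omega$.
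\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bounded}.

\section{Recovering CPWL Solutions in the Plane}\label{sec:hex}
We now give up isotropy. Let $t_1,t_2,t_3\in\R^2$ be unit vectors with zero sum, and define
\begin{equation}
N_\hex(H)=\frac43\sum_{i<j}|t_i^THt_j|,\qquad
L_\hex(f)=\max_i\|t_i\cdot\nabla f\|_{L_\infty}.
\end{equation}
Let $n_i$ be a unit normal to $t_i$. Every symmetric matrix has a unique expansion $H=\sum_i\mu_in_in_i^T$, and $N_\hex(H)=\sum_i|\mu_i|$. For $H=nn^T$ with $|n|=1$, we have $\mu_i=(1+2\cos2\theta_i)/3$, where $\theta_i$ is the angle between $n$ and $n_i$. These coefficients sum to $1$, at most one of them is negative, and none is below $-1/3$. Writing $\mathcal R_\hex$ for the regularizer \eqref{eq:RN} of $N_\hex$, we obtain
\begin{equation}\label{eq:equiv}
\HTV\leq\mathcal R_\hex\leq\tfrac53\,\HTV .
\end{equation}
Similarly, $L_\hex\leq L\leq\frac2{\sqrt3}L_\hex$.

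The lattice $\Lambda=s(\mathbb Zt_1+\mathbb Zt_2)$, with $s>0$, divides the plane into equilateral triangles. For an edge $e$, let $\delta_ef$ be the sum of the values of $f$ at the endpoints of $e$, minus the sum at the two other vertices of the adjacent triangles.

\begin{theorem}\label{thm:hex}
Let $\overline\Omega$ be a bounded convex union of lattice triangles, let $\x_1,\ldots,\x_M\in\Lambda\cap\overline\Omega$, and let each $E(\cdot,y_m)$ be nonnegative, continuous, and coercive. For $\lambda>0$ and $\bar L\in(0,+\infty]$, the problem
\begin{equation}\label{eq:Phex}
\min_{f\in\BV(\Omega)\cap\mathcal C(\overline\Omega)}\ \sum_{m=1}^ME\big(f(\x_m),y_m\big)+\lambda\mathcal R_\hex(f)
\quad\text{s.t.}\quad L_\hex(f)\leq\bar L
\end{equation}
has a solution that is affine on every lattice triangle. Its nodal values are obtained by minimizing
\begin{equation}\label{eq:discrete}
\sum_{m=1}^ME\big(f(\x_m),y_m\big)+\frac{2\lambda}{\sqrt3}\sum_{e\text{ interior}}|\delta_ef|
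\end{equation}
under the constraint that neighboring values differ by at most $s\bar L$.
\end{theorem}

The proof is in Appendix~\ref{app:hex}. Any finite set of points with rational coordinates in the basis $(t_1,t_2)$ lies on such a lattice, and a linear change of variables gives the analogous statement for Cartesian grids.

The penalty in \eqref{eq:discrete} is the one of the box-spline scheme of Campos, Aziznejad, and Unser \cite{CAU}. Theorem~\ref{thm:hex} identifies the continuous-domain problem that this scheme solves exactly for lattice data. In particular, refining the lattice does not lower the optimal cost. The differences $\delta_e$ are familiar from the theory of hives \cite{KT}, and a comparable exactness property is known for the anisotropic first-order total variation \cite{LMM}.

\section{Examples and Discussions}\label{sec:examples}
\subsection{Sharpness of the Right-Angle Condition}
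The proof of Theorem~\ref{thm:rigid} uses only compactly supported variations. In the plane, such variations imply nothing beyond Item~\ref{it:orth}.

\begin{proposition}\label{prop:converse}
Let $d=2$ and let $f\in\BV(\Omega)$ be a CPWL function that satisfies Item~\ref{it:orth} of Theorem~\ref{thm:rigid}. Then there is a smooth function $\varrho$ on $\Omega$ such that
\[
\HTV(f+\varphi)-\int\varrho\,\varphi\dd\x\geq\HTV(f)
\]
for all compactly supported $\varphi\in\BV(\Omega)$.
\end{proposition}
\begin{proof}
Near each point, there is a constant symmetric matrix $S$ of spectral norm $1$ such that $n_F^TSn_F=\operatorname{sign}c_F$ on all creases. If only one sign is present, take $S=\pm I$. Otherwise, the creases lie on two perpendicular lines, one for each sign, and we take $\operatorname{diag}(1,-1)$ in the corresponding frame. A partition of unity yields a smooth field $S$ of spectral norm at most $1$ with the same property. Then
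\[
\HTV(f+\varphi)\geq\int S:\D^2(f+\varphi)=\HTV(f)+\int\varphi\operatorname{div}\operatorname{div}S\dd\x .\qedhere
\]
\end{proof}

\subsection{The Cost of Sparsity}
Consider the compactly supported functions on $\R^2$ with $f(0)=1$, which model the response to an isolated sample. Their least HTV is $4\pi$, and it is attained by the cone $(1-|\x|)_+$; see \cite{ABC}. This is the circular fan of yield-line theory. The best CPWL competitors can be identified exactly.

\begin{proposition}\label{prop:pyramid}
Let $K\geq3$, and let $f$ be a compactly supported CPWL function on $\R^2$ with $f(0)=1$ whose convex creases lie on at most $K$ lines. Then
\[
\HTV(f)\geq4K\tan\frac\pi K=4\pi+\frac{4\pi^3}{3K^2}+O(K^{-4}).
\]
Equality holds for the pyramid over a regular $K$-gon centered at the origin.
\end{proposition}
\begin{proof}
Since $\Delta f(\R^2)=0$, we have $\HTV(f)=2\sum_{c_F>0}c_F\,\mathcal H^1(F)$. Let $(r_F,\theta_F)$ be the polar coordinates of the point closest to the origin on the line that carries $F$. We consider only creases with $r_F>0$, and we denote by $I_F$ the set of directions of the rays from the origin that cross $F$. Integration by parts along almost every ray gives
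\[
1=f(0)=\sum_Fc_Fr_F\mathbf 1_{I_F}(\theta)\leq\sum_{c_F>0}c_Fr_F\mathbf 1_{I_F}(\theta).
\]
Moreover, $\mathcal H^1(F)=r_F\int_{I_F}\sec^2(\theta-\theta_F)\dd\theta$, and $I_F$ lies within $\pi/2$ of $\theta_F$. Let $\Theta$ be the set of the $\theta_F$ with $c_F>0$, and let $\omega_1,\ldots,\omega_K$ be its angular gaps, completed by zeros if necessary. The last display forces $\omega_k\leq\pi$. By Jensen's inequality,
\[
\HTV(f)\geq2\int_0^{2\pi}\sec^2\big(\operatorname{dist}(\theta,\Theta)\big)\dd\theta
=4\sum_{k=1}^K\tan\frac{\omega_k}2\geq4K\tan\frac\pi K .
\]
For the pyramid, $\HTV(f)$ is twice the perimeter divided by the inradius.
\end{proof}

In this example, reaching the optimum within $\varepsilon$ takes a number of creases of exact order $\varepsilon^{-1/2}$.

\section{Conclusion}
The CPWL representer theorem for second-order total variation is specific to one dimension. In higher dimensions, isotropic Hessian regularization on the whole space never selects a nonaffine CPWL function, and a Lipschitz constraint does not change this. Mesh-based HTV schemes are therefore approximations of the isotropic problem, although the box-spline scheme is exact for an anisotropic one. Two questions remain open here. We have not determined the rate at which the gap in Theorem~\ref{thm:never} closes for general data. We also do not know whether the number of regions in Theorem~\ref{thm:hex} can be bounded in terms of $M$ alone.

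\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:surgery}}\label{app:surgery}
\begin{proof}
We use the local form \eqref{eq:local}. In the acute sector spanned by the two given rays, there are two \emph{consecutive} creases of $u$ with opposite signs. After a reflection, we may assume that the convex one has polar angle $\theta_1$ and the concave one has polar angle $\theta_2$, with $\theta_1<\theta_2<\theta_1+\pi/2$. Let $p$ be the gradient of $u$ between them, and let $n_k=(-\sin\theta_k,\cos\theta_k)$. The gradients just before $\theta_1$ and just after $\theta_2$ are
\[
p^-=p-a_1n_1,\qquad p^+=p-a_2n_2,\qquad\text{with }a_1,a_2>0 .
\]

{\bf Choice of the Axes:} We claim that the $z$-plane can be rotated so that $0<\theta_1<\theta_2<\pi/2$ and, for all small $t>0$,
\begin{equation}\label{eq:shorter}
|p+t\chi|<L(u)\quad\text{for }\chi\in\{(1,0),(0,-1),(1,-1)\}.
\end{equation}
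This is clear if $|p|<L(u)$. Otherwise, $|p-a_kn_k|\leq|p|$, so that $p\cdot n_k>0$ for $k=1,2$. The polar angle $\vartheta$ of $p$ then lies in $(\theta_2,\theta_1+\pi)$. Consequently, there is an angle $\omega$ with
\[
\max(\theta_2-\pi/2,\ \vartheta-\pi)<\omega<\min(\theta_1,\ \vartheta-\pi/2).
\]
We take the direction $\omega$ as the first axis. Both rays now lie in the open first quadrant, and $p_1<0<p_2$. Thus $p\cdot\chi<0$ for the three vectors $\chi$, which gives \eqref{eq:shorter}.

{\bf Planar Competitor:} Choose a closed sector $\Sigma$ with angles in $(0,\pi/2)$ that contains both rays in its interior and meets no other crease of $u$, apart from the origin. For $\delta\geq0$ and $z\in\Sigma$, define
\begin{gather}
\phi_\delta(z)=\min(z_1,\delta)-\min(z_2,\delta),\qquad
\psi_k(z)=a_k\,n_k\cdot z+t\phi_\delta(z),\nonumber\\
v_\delta(z)=p\cdot z+t\phi_\delta(z)+\big(-\psi_1(z)\big)_+-\big(\psi_2(z)\big)_+ .\label{eq:v}
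\end{gather}
Outside $\Sigma$, set $v_\delta=u$. Since $|\phi_\delta(z)|\leq|z|$ on $\Sigma$, the zero set $\Gamma_k$ of $\psi_k$ lies within an angle $O(t)$ of the ray $\theta_k$, uniformly in $\delta$. We fix $t>0$ so small that \eqref{eq:shorter} holds and that, for all $\delta$:
\begin{itemize}
\item apart from the origin, $\Gamma_1$ and $\Gamma_2$ lie in two disjoint sectors in the interior of $\Sigma$;
\item each $\psi_k$ is strictly decreasing in $z_1$ and strictly increasing in $z_2$.
\end{itemize}
Each $\Gamma_k$ is then a strictly increasing polygonal curve that starts at the origin. In $\Sigma$, we have
\begin{equation}\label{eq:three}
v_\delta(z)=\begin{cases}
p^-\cdot z&\text{below }\Gamma_1,\\
p\cdot z+t\phi_\delta(z)&\text{between }\Gamma_1\text{ and }\Gamma_2,\\
p^+\cdot z&\text{above }\Gamma_2 .
\end{cases}
\end{equation}
Hence $v_\delta=u$ on $\partial\Sigma$, including the origin, and $(z,\delta)\mapsto v_\delta(z)$ is continuous and piecewise linear. By \eqref{eq:v}, we also have $v_\delta=u$ wherever $\phi_\delta=0$, in particular when $\min(z_1,z_2)\geq\delta$. As $\Sigma$ avoids the directions of the axes, there is an $R$ such that $\min(z_1,z_2)\geq2|z|/R$ on $\Sigma$. Thus $v_\delta=u$ for $|z|\geq R\delta/2$.

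{\bf Planar Gain:} Let $\delta=1$ and $B=B(0,R)\subset\R^2$. The curve $\Gamma_k$ passes through points $(1,\alpha_k)$ and $(\beta_k,1)$, where $0<\alpha_1<\alpha_2$ and $0<\beta_2<\beta_1$. It leaves $B$ at the point $R(\cos\theta_k,\sin\theta_k)$. The gradient of $v_1$ jumps across $\Gamma_k$ by $\pm\nabla\psi_k$, which is normal to $\Gamma_k$. The contribution of this curve to $\HTV(v_1;B)$ is therefore
\[
\int_{\Gamma_k\cap B}|\nabla\psi_k|\dd\mathcal H^1
=\int_{\Gamma_k\cap B}\big(\partial_2\psi_k\dd z_1-\partial_1\psi_k\dd z_2\big)
=a_kR-t(\alpha_k+\beta_k),
\]
where we used $\nabla\phi_1=(\mathbf 1_{z_1<1},-\mathbf 1_{z_2<1})$. The corresponding crease of $u$ contributes $a_kR$. By \eqref{eq:three}, the only other change is the appearance of two creases between $\Gamma_1$ and $\Gamma_2$, on the lines $z_1=1$ and $z_2=1$. Their jumps have size $t$, and their lengths are $\alpha_2-\alpha_1$ and $\beta_1-\beta_2$. Summing the four terms gives
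\[
\HTV(v_1;B)-\HTV(u;B)=-2t(\alpha_1+\beta_2)=:-\gamma_0<0 .
\]
Since $v_0=u$ and $v_\delta(z)=\delta v_1(z/\delta)$, it follows that
\begin{equation}\label{eq:gain}
\HTV(v_\delta;B)=\HTV(u;B)-\gamma_0\delta,\qquad0\leq\delta\leq1 .
\end{equation}

{\bf Extension to $d$ Dimensions:} Take $\rho\in(0,1]$ such that the compact set $\{|z|\leq\rho,\ \|\zeta\|_\infty\leq2\rho\}$ lies in the neighborhood where \eqref{eq:local} holds. Let $Q=(-2\rho,2\rho)^{d-2}$ and $\delta(\zeta)=(\rho-\|\zeta\|_\infty)_+$. (For $d=2$, there is no variable $\zeta$, we have $\delta=\rho$, and the integrals over $Q$ are omitted.) For $\varepsilon<\rho/R$, we define $f_\varepsilon$ by replacing $u(z)$ in \eqref{eq:local} with
\[
w_\varepsilon(z,\zeta)=v_{\varepsilon\delta(\zeta)}(z)=\varepsilon\,w_1(z/\varepsilon,\zeta).
\]
The function $f_\varepsilon$ is CPWL and equals $f$ outside
\[
A_\varepsilon=\{0<|z|\leq R\varepsilon/2,\ \|\zeta\|_\infty\leq\rho\}.
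\]
These sets decrease to the empty set and have volume $O(\varepsilon^2)$. By \eqref{eq:v}, $|f_\varepsilon-f|=O(\varepsilon)$.

By \eqref{eq:three}, each value of $\nabla f_\varepsilon$ is either a value of $\nabla f$ or has the form $(p+t\chi,\,q+O(\varepsilon))$, with $\chi$ as in \eqref{eq:shorter}. For small $\varepsilon$, the squared norm of such a vector is less than $L(u)^2+|q|^2\leq L(f)^2$. This proves $L(f_\varepsilon)\leq L(f)$, as well as the $L_1$ bound on the gradients.

It remains to compute the HTV. Let $F$ be a crease of $w_1$ in $B\times Q$, with unit normal $(n',n'')\in\R^2\times\R^{d-2}$. The corresponding crease of $w_\varepsilon$ has a jump of size $|c_F|\,|(n',\varepsilon n'')|$ and area $\varepsilon\,|(n',\varepsilon n'')|\,\Hd(F)$. Therefore,
\begin{align*}
\HTV(w_\varepsilon;\varepsilon B\times Q)
&=\varepsilon\sum_F|c_F|\big(|n'|^2+\varepsilon^2|n''|^2\big)\Hd(F)\\
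&=\varepsilon\int_Q\HTV(v_{\delta(\zeta)};B)\dd\zeta+O(\varepsilon^3).
\end{align*}
The second equality is the coarea formula: the jump seen in a slice has size $|c_F||n'|$, and the projection of $F$ to the variable $\zeta$ has Jacobian $|n'|$. On the same cylinder, $f$ has HTV equal to $\varepsilon\int_Q\HTV(u;B)\dd\zeta$. By \eqref{eq:gain},
\[
\HTV(f_\varepsilon)-\HTV(f)=-\varepsilon\gamma_0\int_Q\delta(\zeta)\dd\zeta+O(\varepsilon^3).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
\begin{proof}
{\bf Item~\ref{it:orth}:} Suppose that two creases of opposite signs make an acute angle at a junction, and take $f_\varepsilon$ from Proposition~\ref{prop:surgery}. It is feasible. Since the $A_\varepsilon$ decrease to the empty set, they eventually contain no $\x_m$, and $\nu(A_\varepsilon)\to0$ for the measure in \eqref{eq:adm}. Hence $\mathcal E(f_\varepsilon)\leq\mathcal E(f)+o(\varepsilon)$. As both functions are CPWL, $\mathcal R_N(f_\varepsilon)\leq\mathcal R_N(f)-\gamma\varepsilon$. This contradicts the optimality of $f$.

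At every junction, we thus have $e_F\cdot e_G\leq0$ whenever $c_F>0>c_G$. By \eqref{eq:balance}, the vector $b=\sum_{c_F>0}c_Fe_F$ also equals $\sum_{c_G<0}|c_G|e_G$. It follows that
\[
0\leq|b|^2=\sum_{c_F>0>c_G}c_F|c_G|\;e_F\cdot e_G\leq0 .
\]
Every term of this sum vanishes, which proves Item~\ref{it:orth}. In addition,
\begin{equation}\label{eq:posbalance}
\sum_{c_F>0}c_F\,e_F=0\quad\text{at every junction.}
\end{equation}

{\bf Item~\ref{it:dc}:} Let $P=\sum_{c_F>0}c_Fn_Fn_F^T\Hd|_F$. We show that the rows of $P$ are curl-free. Let $\varphi$ be a test function, and subdivide a compact convex polytope in $\Omega$ whose interior contains the support of $\varphi$. The operator $n_{F,j}\partial_k-n_{F,k}\partial_j$ is tangential to $F$, and the inward conormal of $F$ at a junction is $e_F$. The divergence theorem on each $F$ gives
\[
\langle\partial_kP_{ij}-\partial_jP_{ik},\varphi\rangle
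=\sum_J\Big(\int_J\varphi\dd\mathcal H^{d-2}\Big)
\sum_{\substack{F\supset J\\c_F>0}}c_F\,n_{F,i}\,(n_{F,j}e_{F,k}-n_{F,k}e_{F,j}),
\]
where $J$ ranges over the junctions. Each term is unchanged when $n_F$ is reversed. At a given $J$, we may therefore take $n_F$ to be the rotation of $e_F$ by $\pi/2$ in the plane normal to $J$. The factor $n_{F,j}e_{F,k}-n_{F,k}e_{F,j}$ is then the same for all $F\supset J$, and the inner sum vanishes by \eqref{eq:posbalance}.

By the Poincar\'e lemma for distributions on the convex set $\Omega$, the measure $P$ is the Jacobian of a vector field. Since $P$ is symmetric, this field is a gradient, so that $P=\D^2g$. As $P$ is positive semidefinite, $g$ is a convex function. It is affine on the cells of $f$, hence CPWL. The Hessian of $h=g-f$ is $\sum_{c_F<0}|c_F|n_Fn_F^T\Hd|_F$, so $h$ is also convex and CPWL. Taking traces gives \eqref{eq:dc}.

{\bf Item~\ref{it:osc}:} Apply Lemma~\ref{lem:convex} to $g$ and to $h$, add the two bounds, and use \eqref{eq:dc}.
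\end{proof}

\section{Proof of Theorem~\ref{thm:never}}\label{app:never}
\begin{proof}
{\bf Item~\ref{it:never}:} Let $f$ be a CPWL solution. By Theorem~\ref{thm:rigid}, the values of $\nabla f$ on $B(0,r/2)$ have diameter at most $C_d\,r^{1-d}\,\HTV(f)$, for every $r>0$. Since $\HTV(f)$ is finite and $d\geq2$, this bound tends to zero as $r\to\infty$. Hence $\nabla f$ is constant.

{\bf Item~\ref{it:gap}:} A sequence of feasible functions with bounded cost is $\bar L$-Lipschitz and bounded at $\x_1$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly. The limit is feasible, and the cost is lower semicontinuous. This proves existence.

Suppose that some minimizing sequence consists of functions with at most $K$ affine pieces. We discard the affine functions that are not used on an open set, so that the remaining ones have slopes at most $\bar L$. Along a subsequence, each of them either converges or tends to infinity in absolute value, uniformly on compact sets. The limiting solution $f$ therefore has at most $K$ affine pieces. The hyperplanes on which two distinct pieces agree divide $\R^d$ into finitely many open convex cells. By continuity, $f$ is affine on each cell. Thus $f$ is CPWL, and it is affine by Item~\ref{it:never}.
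\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
\begin{proof}[Proof of Item~\ref{it:noise}]
Two very close samples force a steep slope. By Theorem~\ref{thm:rigid}, a CPWL solution then has a large HTV around them. We show that this exceeds what a minimizer can afford.

The letter $C$ denotes constants that do not depend on $M$. A square pyramid of height $1$ has $\HTV=16$, however small its base. We can thus change one sample value by $a$, and keep the others, at a cost of at most $16|a|$ in the regularizer. Comparing a solution $f$ with small such changes gives
\begin{equation}\label{eq:resid}
|f(\x_m)-y_m|\leq16\lambda\quad\text{for all }m .
\end{equation}

{\bf Typical Samples:} Let $Y=\log M$ and $w=M^{-1/2}\log M$, and fix a closed disk $B_0\subset\Omega$. With probability tending to $1$, the locations are distinct and the following hold.
\begin{enumerate}
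\item[(a)] $|y_m|+16\lambda\leq Y$ for all $m$.
\item[(b)] Every square of the grid $(w/5)\mathbb Z^2$ that lies in $\Omega$ contains between $1$ and $CY^2$ samples in its interior, and none on its boundary.
\item[(c)] Some $\x_i,\x_j\in B_0$ satisfy $|\x_i-\x_j|\leq M^{-0.9}$ and $|y_i-y_j|\geq32\lambda+1$.
\end{enumerate}
Indeed, (a) is a Gaussian tail bound, and (b) follows from the Chernoff bound and a union bound over $O(M)$ squares. The number of pairs as in (c) has mean of order $M^{0.2}$. Disjoint pairs are independent, so its variance is at most its mean plus $O(M^3M^{-3.6})$. Chebyshev's inequality then gives (c).

Assume (a)--(c), and let $f$ be a CPWL solution. By \eqref{eq:resid}, $|f(\x_m)|\leq Y$. Every $\tilde f\in\BV(\Omega)$ with the same sample values as $f$ satisfies
\begin{equation}\label{eq:compare}
\HTV(f)=\mathcal R_N(f)\leq\mathcal R_N(\tilde f)\leq\HTV(\tilde f).
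\end{equation}
Taking for $\tilde f$ a sum of pyramids gives $\HTV(f)\leq16MY$.

{\bf Estimate on One Square:} Let $Q\subset\Omega$ be an open square of the grid $w\mathbb Z^2$. The Poincar\'e inequality and the planar embedding $W^{2,1}(Q)\subset L_\infty(Q)$ extend by smoothing to functions of bounded Hessian \cite{Demengel}. They provide an affine function $\ell$ with
\[
\sup_Q|f-\ell|+w^{-1}\|\nabla f-\nabla\ell\|_{L_1(Q)}\leq C\,\HTV(f;Q).
\]
By (b), $Q$ has samples in three of its corner subsquares of side $w/5$. They form a triangle of size comparable to $w$ with angles bounded away from zero. The values of $\ell$ at these points therefore control $|\ell|+w|\nabla\ell|$ on $Q$, and
\begin{equation}\label{eq:square}
\sup_Q|f|+w^{-1}\|\nabla f\|_{L_1(Q)}\leq C\big(\HTV(f;Q)+Y\big).
\end{equation}

{\bf Local Energy Bound:} Let $\x_0$ be a point of $w\mathbb Z^2$ nearest to $\x_i$. Set $Q_k=\x_0+(-kw,kw)^2$ and $k_0=\lfloor M^{1/3}\rfloor$. For large $M$, we have $\overline{Q_{2k_0}}\subset\Omega$. The frames $U_k=Q_{k+1}\setminus\overline{Q_k}$ with $k_0\leq k<2k_0$ are disjoint, so one of them satisfies $\HTV(f;U_k)\leq16MY/k_0$.

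Let $\eta$ be a smooth function with values in $[0,1]$ that equals $0$ near $\overline{Q_k}$ and $1$ near the complement of $Q_{k+1}$, with $|\nabla\eta|\leq C/w$ and $|\D^2\eta|\leq C/w^2$. The product rule and \eqref{eq:square}, summed over the $8k+4$ squares of $U_k$, give
\[
\HTV(\eta f;Q_{k+1})\leq C\big(\HTV(f;U_k)+k_0Y\big).
\]
By (b), $Q_{k+1}$ contains at most $Ck_0^2Y^2$ samples. We restore their values by adding to $\eta f$ pyramids of height at most $Y$. Then \eqref{eq:compare} yields
\begin{equation}\label{eq:localenergy}
\HTV(f;Q_{k+1})\leq C\big(MY/k_0+k_0Y+k_0^2Y^3\big)\leq CM^{2/3}Y^3 .
\end{equation}

{\bf Contradiction:} We apply Item~\ref{it:osc} of Theorem~\ref{thm:rigid} to $B(\x_0,k_0w)\subset Q_{k+1}$. By \eqref{eq:localenergy}, there is a vector $p$ such that $|\nabla f-p|\leq CM^{5/6}Y^2$ on $B(\x_0,k_0w/2)$. The three samples of one grid square in this disk show that $|p|\leq C(Y/w+M^{5/6}Y^2)$. Hence $f$ is $CM^{5/6}Y^2$-Lipschitz on the disk. The disk contains $\x_i$ and $\x_j$, and the slope of $f$ between them is at least $M^{0.9}$ by (c) and \eqref{eq:resid}. This is impossible for large $M$.
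\end{proof}

\begin{proof}[Proof of Item~\ref{it:dense}]
Let $f_M=g_M-h_M$ be CPWL solutions, decomposed as in Theorem~\ref{thm:rigid}. They are $\bar L$-Lipschitz and interpolate $f_0$ on sets that become dense, so $f_M\to f_0$ uniformly. Moreover,
\[
(\Delta g_M+\Delta h_M)(\Omega)=\mathcal R_N(f_M)\leq\mathcal R_N(f_0)\leq\HTV(f_0).
\]
Subtract from $g_M$ and $h_M$ an affine function that supports $g_M$ at a fixed point. By Lemma~\ref{lem:convex}, applied along chains of balls, the $g_M$ are then uniformly Lipschitz on compact sets. A subsequence converges locally uniformly to a convex $g$, and $h=g-f_0$ is convex too. Lower semicontinuity gives $(\Delta g+\Delta h)(\Omega)\leq\HTV(f_0)$. The triangle inequality gives $\HTV(f_0;\cdot)\leq\Delta g+\Delta h$ as measures. The two measures are therefore equal.

If $f_0$ is supported in a compact convex set $A\subset\Omega$, then $g$ and $h$ are affine on the connected set $\Omega\setminus A$. A convex function with this property is affine on $\Omega$. Hence $f_0$ is affine, and thus zero.
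\end{proof}

\section{Proof of Theorem~\ref{thm:hex}}\label{app:hex}
\begin{proof}
Let $f$ be feasible, and let $If$ be the function that agrees with $f$ on $\Lambda\cap\overline\Omega$ and is affine on each triangle. It has the same sample values as $f$. On each triangle, $t_i\cdot\nabla If$ is a difference quotient of $f$ along an edge, so $L_\hex(If)\leq L_\hex(f)$.

Let $e$ be an interior edge parallel to $t_1$, and let $U_e$ be the open rhombus formed by its two triangles. The sides of $U_e$ are parallel to $t_2$ and $t_3$. For a smooth function, integration along these two directions gives
\[
\delta_ef=\frac2{\sqrt3}\int_{U_e}t_2^T(\D^2f)\,t_3\dd\x .
\]
We apply this identity to mollifications of $f$ on slightly smaller rhombi and pass to the limit, using the continuity of $f$. This yields $|\delta_ef|\leq\frac2{\sqrt3}|t_2^T(\D^2f)t_3|(U_e)$. The triangles have height $s\sqrt3/2$, so the jump $c_e$ of $\nabla If$ across $e$ satisfies
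\[
s\,|c_e|=\frac2{\sqrt3}|\delta_ef|\leq\frac43\,\big|t_2^T(\D^2f)\,t_3\big|(U_e).
\]
The rhombi of the edges parallel to $t_1$ are disjoint, and the same argument applies to the two other directions. Since $N_\hex(n_in_i^T)=1$, we conclude that
\[
\mathcal R_\hex(If)=\sum_es\,|c_e|=\frac2{\sqrt3}\sum_e|\delta_ef|\leq\mathcal R_\hex(f).
\]

Problems \eqref{eq:Phex} and \eqref{eq:discrete} thus have the same infimum, and the interpolant of any minimizer of \eqref{eq:discrete} solves \eqref{eq:Phex}. To see that such a minimizer exists, first fix the sample values. The remaining minimization is a linear program with nonnegative cost. Its value is attained when it is finite, and it is a lower semicontinuous polyhedral function of the sample values. The sum of this function and the loss is coercive and finite at zero, so it attains its minimum.
\end{proof}

\end{document}
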